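# Parallel Approximation Algorithms for Shop Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *dag shop*, each job is a partially ordered set of operations on prescribed machines, and two operations of one job may not run simultaneously. Let $h$ be the largest number of operations in a chain. For instances in which each job visits each machine at most once, we give an $\mathcal{RNC}$ algorithm that approximates the makespan within a factor of $O(1+\log h)$. For flow shops with $m$ machines this is $O(\log m)$, which no deterministic polynomial-time algorithm can improve by more than a constant factor unless $\mathcal P=\mathcal{NP}$. The proof uses the recently established constant bound in the Komlós problem, but only as an existence statement. When machines may be revisited we obtain the ratio $O((\log h/\log\log h)^2)$ in $\mathcal{RNC}$. For open shops we give a deterministic $\mathcal{NC}$ algorithm with ratio $2+\epsilon$, for every fixed $\epsilon>0$. These results answer a question of Shmoys, Stein and Wein, apart from the $\epsilon$.

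**Key Words:** scheduling, approximation algorithms, parallel algorithms, discrepancy

## 1 Introduction

Shop scheduling asks for a shortest timetable for jobs that compete for machines. Shmoys, Stein and Wein [14] gave the first polylogarithmic approximation algorithms for job shops and dag shops. Their parallel guarantees were weaker than their sequential ones, because they grow with the number $n$ of jobs. For open shops the ratio was $O(\log n)$ in parallel and $2$ sequentially. They asked whether parallel algorithms can match sequential ones.

For flow shops the sequential answer is now known. Ma, Hu, Chen, Lin and Zhang [11] proved that the best deterministic polynomial-time ratio is $\Theta(\log m)$, unless $\mathcal P=\mathcal{NP}$. Our main result attains this ratio in polylogarithmic time, and for a wider class of instances.

**Theorem 1.1** There is an $\mathcal{RNC}$ algorithm that, given a dag shop of height $h$ in which each job has at most one operation on each machine, finds a schedule of length $O((1+\log h)\,C^*_{\max})$.

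Formally, an instance has $m$ machines and $n$ jobs. Each operation $o$ belongs to one job, uses one machine, and must run without interruption for a positive integral time $p_o$. Operations that share a job or a machine may not overlap, and the operations of each job must respect a given partial order. The *height* $h$ is the largest number of operations in a chain of these orders. The optimal length is $C^*_{\max}$.

In an *open shop*, $h=1$. In a *job shop* the orders are total, so $h$ is the largest number $\mu$ of operations in a job. An instance is *acyclic* if no job has two operations on one machine. A *flow shop* is an acyclic job shop in which all jobs follow the same machine order.

Let $\Pi_{\max}$ be the largest machine load and $P_{\max}$ the largest job length. All our bounds hold relative to
$$L=\max\{\Pi_{\max},P_{\max}\}\le C^*_{\max}.$$
Our randomized algorithms succeed with high probability and can check their output. Logarithms are to base 2.

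Earlier work supplies two ingredients. The first is the use of delays. Leighton, Maggs and Rao [9] delayed pieces of jobs at successively finer scales, and showed that acyclic job shops with unit operations have schedules of length $O(L)$. Shmoys, Stein and Wein handled unequal lengths by spreading the schedule. Goldberg, Paterson, Srinivasan and Sweedyk [7] improved their sequential ratio to $O((\log(m\mu)/\log\log(m\mu))^2)$, and gave $\mathcal{NC}$ algorithms for some special cases. For acyclic job shops, Feige and Scheideler [6] and Czumaj and Scheideler [5] used the Local Lemma to obtain factors slightly above $\log L$.

The second ingredient is vector balancing. Ma et al. [11] shift blocks of operations once per scale, and choose the shifts with a sequential algorithm for the Komlós problem. Section 2 adapts their scheme to partial orders. The main new step, in Section 3, is a parallel method for choosing the shifts. It must balance sets of all sizes at once, with a relative error that vanishes as the sets grow and an absolute error independent of the size of the instance.

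We also treat repeated visits and open shops. Neither of the next two theorems uses the Komlós bound.

**Theorem 1.2** There is an $\mathcal{RNC}$ algorithm that, given any dag shop of height at most $h$, where $h\ge4$, finds a schedule of length $O((\log h/\log\log h)^2\,C^*_{\max})$.

For job shops this is the sequential ratio of [7] with the dependence on $m$ removed. We do not claim that it is optimal.

**Theorem 1.3** For every fixed $\epsilon>0$ there is a deterministic $\mathcal{NC}$ algorithm that finds an open shop schedule of length at most $(1+\epsilon)(\Pi_{\max}+P_{\max})$.

We know of no earlier constant ratio for open shops in $\mathcal{NC}$. We also know of no earlier polylogarithmic guarantee for dag shops, even a sequential one, that depends only on the height. Section 4 contains extensions to preemptive schedules of acyclic instances and to identical copies of machines.

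The constants in our bounds are large, and we do not try to optimize them or the number of processors. We use without comment that sorting, prefix sums, connected components, shortest paths, and longest paths in acyclic digraphs are in $\mathcal{NC}$.

## 2 The Basic Algorithm

The algorithm has three steps.

1. Turn each job into a chain of *items*.
2. Give each item a time window, so that no window contains too much work for any machine.
3. Execute the windows one after another, each as an open shop.

Step 3 uses Theorem 1.3, whose proof in Section 5 is independent of the rest of the paper.

Let $g$ be the least power of 2 with $g\ge h$, and rescale time so that $L=g$. Let $\bar p_o$ be $p_o$ rounded up to a power of 2, possibly with negative exponent. The *level* of an operation is the number of operations in a longest chain ending at it.

An operation with $p_o>1$ is *long*. It forms an item of *size* $\bar p_o$. For each job and level, list the remaining operations, and group them by the integer part of the total length preceding them in the list. Each group is a *bundle*, an item of size 1. A bundle is an antichain of total length less than 2.

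Order the items of each job by level. Their sizes $s(I)$ sum to at most $2g+h\le3g$.

A *layout* gives each item a *window* $[a2^z,(a+1)2^z)$, with integers $a,z\ge0$, so that the windows of each job are disjoint and in the order of its items. The *load* of a window is the largest amount of work, on any one machine, in the items given exactly that window. The next lemma is a form of the spreading step of [14].

**Lemma 2.1** A layout can be converted in $\mathcal{NC}$ into a schedule of length $O(\sum_W(1+\mathrm{load}(W)))$, where $W$ ranges over the windows used.

*Proof:* Each job has at most one item with window $W$. These items therefore form an open shop with job lengths at most $\max\{2,\mathrm{load}(W)\}$. Schedule it by Theorem 1.3. Concatenate the schedules in order of the left endpoints of their windows. These endpoints increase strictly along each job, so all precedence constraints hold. ∎

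Step 2 uses the following balancing theorem. A *ranked system* is a finite set $X$ with an indexed family of subsets $S$, each having an integer *rank* $r(S)\ge1$, such that

- $|S|\le2^{r(S)}$;
- for each $r$, every element lies in at most $2^{6r/5}$ sets of rank $r$.

For a coloring $\chi:X\to\{-1,1\}$, write $\chi(S)=\sum_{x\in S}\chi(x)$.

**Theorem 2.2** There are absolute constants $A_*,\delta>0$ and an $\mathcal{RNC}$ algorithm that colors any ranked system so that $|\chi(S)|\le A_*2^{(1-\delta)r(S)}$ for every $S$.

We prove this in Section 3. We now apply it in rounds $H=g,g/2,\dots,1$, following the scheme of [11].

**Blocks.** In round $H$, an item and its operations are *live* if the item has size at most $H$. A live operation with $H/\bar p_o=2^d$ has weight $2^{-\lfloor11d/10\rfloor}$, and all other operations have weight 0. A live item $I$ thus has total weight at most $8(s(I)/H)^{11/10}$.

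Let $b_H(I)$ be the integer part of the total weight of the items preceding $I$ in its job. The items of one job with a common value of $b_H$ form a *block*. Each block has weight at most 9.

**Positions.** The initial position of $I$ is
$$t_{2g}(I)=3\sum_{I'\text{ before }I\text{ in its job}}s(I')+\sum_H H\,b_H(I).$$
Round $H$ colors its blocks. It sets $t_H(I)=t_{2H}(I)+H$ if the block of $I$ is positive, and $t_H(I)=t_{2H}(I)$ otherwise. An operation has the position of its item.

All positions are $O(g)$, because the second sum above is at most
$$\sum_{I'}\sum_{H\ge s(I')}8s(I')\,(s(I')/H)^{1/10}=O(g).$$
Suppose $I'$ follows $I$ in a job. In each round, either they receive the same shift or $b_H(I')\ge b_H(I)+1$. Hence
$$t_1(I')\ge t_1(I)+3s(I).\tag{1}$$

**Coloring.** For each machine and each $d\ge0$, sort the live operations on that machine with $H/\bar p_o=2^d$ by current position. Put $r_d=\lceil19d/20\rceil+4$. Cut the list into consecutive groups of $2^{r_d}$ operations, the last possibly smaller.

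The instance is acyclic, so the operations of a group lie in distinct blocks. Regard the group as a set of blocks, of rank $r_d$.

A block lies in at most $9\cdot2^{11d/10}$ groups with parameter $d$. At most two values of $d$ have the same rank $r$. So a block lies in at most $18\cdot2^{22(r-4)/19}\le2^{6r/5}$ sets of rank $r$. The groups form a ranked system, and we color it by Theorem 2.2.

**Lemma 2.3** After round $H$, the live operations on one machine whose positions lie in a half-open interval of length $H$ have total length $O(H)$.

*Proof:* Fix a machine and a rounded length $\bar p\le H$, and let $n(\bar p)$ be the number of its operations with that rounded length. Let $n_H$ be the largest number of them whose positions $t_H$ lie in a half-open interval of length $H$. Thus $n_{2g}\le n(\bar p)$.

The operations in an interval $Z$ after round $H$ are the negative ones previously in $Z$ and the positive ones previously in $Z-H$. The operations previously in each of these two intervals form a run in the sorted list. A run consists of full groups and at most two other pieces. Since $Z\cup(Z-H)$ is an interval of length $2H$, we get, for $2^d=H/\bar p$,
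$$n_H\le\tfrac12(1+A_*2^{-\delta r_d})\,n_{2H}+4\cdot2^{r_d}.$$
So $\lambda_H=\bar p\,n_H/H$ satisfies
$$\lambda_H\le(1+A_*2^{-\delta r_d})\lambda_{2H}+O(2^{-d/20}).$$
The product $\prod_{d\ge0}(1+A_*2^{-\delta r_d})$ converges, and therefore
$$\lambda_H=O\big(\bar p\,n(\bar p)/g+(\bar p/H)^{1/20}\big).$$
Sum over the powers of two $\bar p\le H$. The first terms sum to at most 2, and the second terms form a geometric series. ∎

*Proof of Theorem 1.1:* Give an item $I$ of size $s$ the window of length $s$ starting at $s\lceil t_s(I)/s\rceil+s$. Since $t_s(I)\le t_1(I)<t_s(I)+s$, this window lies inside $(t_1(I),t_1(I)+3s)$. By (1), the windows form a layout within $[0,O(g))$.

Items sharing a window of length $s$ have their positions $t_s$ in a half-open interval of length $s$. By Lemma 2.3, that window has load $O(s)$. For each of the $1+\log g$ sizes $s$ there are $O(g/s)$ windows. Lemma 2.1 gives a schedule of length $O(g(1+\log g))=O(L(1+\log h))$. ∎

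## 3 Reducing the Balancing Problem

We prove Theorem 2.2 by reducing it to systems small enough for exhaustive search. The following solution of the Komlós problem guarantees that the search succeeds. It is due to Li, and we quote it in the form used in [11, Section 2].

**Theorem 3.1** If every column of a real matrix $B$ has Euclidean norm at most 1, then some vector $\chi$ with entries $\pm1$ satisfies $\|B\chi\|_\infty\le99$.

Take the incidence matrix of a ranked system and scale the row of $S$ by $2^{-2r(S)/3}$. Each squared column norm is at most $\sum_r2^{-2r/15}=O(1)$. So every ranked system has a coloring with
$$|\chi(S)|=O(2^{2r(S)/3})\quad\text{for all }S.\tag{2}$$
Note that the restriction of a ranked system to a subset of $X$ is again a ranked system.

**Lemma 3.2** Fix $0<\alpha<1$ and $A\ge1$. Consider a ranked system with $N$ elements. Suppose that an oracle, given $C\subseteq X$, returns a coloring $\chi_C$ of $C$ with $|\chi_C(S\cap C)|\le A2^{\alpha r(S)}$ for all $S$. Then an $\mathcal{RNC}$ algorithm finds, with probability at least $1/2$, a coloring of $X$ with
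$$|\chi(S)|=O\big(2^{(1-(1-\alpha)/8)\,r(S)}\big)\quad\text{for all }S.$$
It calls the oracle only on sets of size $2^{O((\log\log N)^5)}$.

We may assume that $N$ exceeds any fixed constant. As in the algorithms of Beck [4] and Alon [2], we color at random and freeze the elements of endangered sets. We then join the frozen elements into clusters, and let each cluster act as a single random sign in the next stage. Once a small set has all its free elements in one cluster, the remaining stages can affect it only once.

### 3.1 Coloring by clusters

Put $\gamma=(1-\alpha)/4$, and define
$$a_r=A2^{\alpha r},\qquad \theta_r=2^{(1-\gamma)r},\qquad w_r=2^{\gamma r}.$$
Choose a constant $k_0\ge161$ so large that, for all $r\ge k_0$, we have $\theta_r\ge\max\{a_r,e^2\}$, $w_r\ge320r^5$, and
$$2^r\exp(-2^{3\gamma r}/A)+2\exp(-2^{2\gamma r}/(2A))\le e^{-2w_r},\tag{3}$$
and such that
$$\sum_{r\ge k_0}r\,2^{6r/5}e^{-w_r}\le1/8.\tag{4}$$
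Let $K\ge k_0$ be the least integer with $w_K\ge\ln N$. Then $2^K=(\log N)^{O(1)}$.

Let $d$ be the shortest-path distance on $X$ in which two elements of a set $S$ are joined by an edge of length $r(S)$. For every $x$,
$$\sum_{S\ni x}|S|\,2^{-5r(S)}\le\sum_{r\ge1}2^{-14r/5}<1/3.$$
Summing over paths gives $\sum_{y\ne x}2^{-5d(x,y)}\le1/2$. This has the following consequence.

$(*)$ At most $2^{5\ell+1}$ sequences of elements start at $x$, have distinct consecutive terms, and have total length at most $\ell$.

The algorithm maintains a partition of the uncolored, or *free*, elements into *clusters*. Initially these are singletons. It runs stages $k=k_0,\dots,K$. Stage $k$ *watches* the sets with ranks in $[k,K]$ and proceeds as follows.

1. Call a cluster *active* if its diameter is at most $k^5$. Obtain $\chi_C$ for each active cluster $C$, and assign $C$ independently and uniformly to one of $2^K$ *turns*.
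2. Call a watched set $S$ *crowded* if $\sum|\chi_C(S\cap C)|\ge\theta_{r(S)}$, the sum being over the clusters of some one turn. Declare every crowded set *hit*. Whenever a set is hit, the active clusters that meet it and are still free are *frozen* for the rest of the stage.
3. Process the turns in order. In each turn, color every unfrozen cluster $C$ of that turn by $\chi_C$ or $-\chi_C$, using independent fair signs. The *drift* of $S$ is the sum of the colors given to its elements in this stage. After the turn, declare a watched set hit if its drift has absolute value at least $\theta_{r(S)}$.
4. Among the clusters that remain free, active or not, merge any that meet a common set of rank $k$, taking the transitive closure.

After stage $K$, color each remaining cluster $C$ by $\pm\chi_C$, again with independent fair signs. The total number of turns is polylogarithmic.

We first bound the errors. A set of rank below $k_0$ has constant size.

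A set of rank $r\in[k_0,K]$ has drift at most $2\theta_r$ in absolute value in each stage that watches it. After stage $r$, its free elements lie in one cluster. Clusters are never split, so these elements contribute at most $a_r$. The total error is at most $2r\theta_r+a_r=O(2^{(1-\gamma/2)r})$, as required.

For a set of rank $r>K$, reveal the signs one at a time. Its sum is a martingale with symmetric increments. The sum of their squares is at most $a_r2^r$, because each is at most $\min\{a_r,|S\cap C|\}$ in absolute value. The usual exponential moment bound shows that the error exceeds $\theta_r$ with probability at most
$$2\exp\big(-\theta_r^2/(2a_r2^r)\big)\le e^{-2w_r}\le e^{-w_r}/N.$$
There are at most $N2^{6r/5}$ nonempty sets of rank $r$. By (4), the probability that any set of rank above $K$ fails is at most $1/8$.

By $(*)$, an active cluster has at most $2^{5K^5+1}$ elements. It remains to bound the clusters that survive the last stage.

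### 3.2 Bounding the size of the clusters

For each stage $k$, scan its hit sets in nonincreasing order of rank. *Select* the pair $(S,k)$ unless $S$ meets an active cluster that is met by a set already selected in that stage. Give the pair weight $w_{r(S)}$.

**Lemma 3.3** For any fixed family $\mathcal H$ of pairs, the probability that all of them are selected is at most $\prod_{(S,k)\in\mathcal H}e^{-2w_{r(S)}}$.

*Proof:* Condition on the history up to the oracle's answers in stage $k$, and consider the sets of $\mathcal H$ for that stage. They can all be selected only if no two meet a common active cluster, so assume this.

Their crowding events are then independent. For a set of rank $r$, the sum in a given turn has mean at most $2^{r-K}$ and terms at most $a_r$. By the Chernoff bound, the set is crowded with probability at most
$$2^K\big(e2^{r-K}/\theta_r\big)^{\theta_r/a_r}\le2^r\exp(-2^{3\gamma r}/A).$$

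Now also condition on the turns. Take any subfamily of the sets, and fix a sign $\sigma_S$ for each member. Let $Y_S$ be its drift, let $V_S$ be the sum of its squared increments so far, and let $\lambda_S=\theta_r/(a_r2^r)$, where $r=r(S)$. No random sign affects two members, so
$$\prod_S\exp(\sigma_S\lambda_SY_S-\lambda_S^2V_S/2)$$
is a supermartingale. A drift stops changing once its set is hit, and $V_S\le a_r2^r$. Apply Markov's inequality and sum over the signs $\sigma_S$. The probability that all members are hit in Step 3 is at most $\prod_S2\exp(-2^{2\gamma r(S)}/(2A))$.

Sum over the two ways in which each set can be hit, apply (3), and multiply over the stages. ∎

Fix a point $y_S$ in each selected set $S$. Suppose that $x$ lies in an active cluster frozen in stage $k$. That cluster meets a hit set $S'$. Some selected set $S$ of the same stage has $r(S)\ge r(S')$ and meets an active cluster that $S'$ meets. Hence
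$$d(x,y_S)\le2k^5+2r(S)\le4r(S)^5.\tag{5}$$
Choose one such pair $(S,k)$ as the *anchor* of $x$ in stage $k$.

We build a graph, starting with $X$ and no edges. For $k=k_0,\dots,K$ we take two steps.

- The *anchor step* adds the selected pairs of stage $k$ as vertices. It joins each element that has an anchor in stage $k$ to that anchor.
- The *merge step* joins any two elements that are free after stage $k$ and lie in a common set of rank $k$.

Every cluster lies within one component of this graph from the time it is formed.

For $U\subseteq X$, let $\ell(U)$ be the length of a minimum spanning tree of $U$ under $d$. For a component $Q$, let $w_Q(U)$ be the total weight of the selected pairs in $Q$ whose sets meet $U$. The next lemma says that connections within a component can be paid for by selected pairs.

**Lemma 3.4** Any $q\ge2$ elements of a component $Q$ of the final graph lie in a set $U\subseteq X$ with $\ell(U)\le w_Q(U)/20+5K^5q$.

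*Proof:* We show that after each step, any list of $q\ge2$ elements of a component $Q$, with repetitions allowed, lies in a set $U$ with
$$\ell(U)\le\eta\,w_Q(U)+(q-2)E.\tag{6}$$
Initially $\eta=1/40$ and $E=4K^5$. Merge step $k$ increases $\eta$ by $4/k^2$ and $E$ by $K$. Thus $\eta\le1/20$ and $E\le5K^5$ throughout. At the start, components are singletons and (6) is trivial.

Consider a step. Regard the old components, and any newly added pairs, as nodes. Take a minimal tree of new edges that connects the nodes containing listed elements. If it has one node, the induction hypothesis applies.

Otherwise, for each node $B$, let $q_B$ be its degree plus the number of list entries in it. Minimality gives $q_B\ge2$, and counting the edges gives
$$\sum_B(q_B-2)=q-2.\tag{7}$$
For an old component $B$, the induction hypothesis gives a set $U_B$ containing its list entries and its endpoints of tree edges. We take $U$ to be the union of the sets $U_B$. Its spanning tree length is at most the sum of their lengths and of the lengths of the connections between them. Distinct nodes contain distinct selected pairs, so their weights add. By (7), it suffices to charge each connection to a node in such a way that each node satisfies (6) with its charges included.

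In an anchor step, put $U_B=\{y_S\}$ for a new node $B=(S,k)$, and charge $B$ for all its edges. By (5), two of them cost at most $8r(S)^5\le w_{r(S)}/40$. Each further edge costs at most $4K^5\le E$.

In merge step $k$, root the tree. Charge each nonroot node $B$ for its parent edge, which has length at most $k$. If $q_B\ge3$, the increase in $E$ pays for it.

Suppose that $q_B=2$. Let $x,y$ be the two relevant elements, where $y$ is the endpoint of the parent edge. If $d(x,y)\ge k^3$, then $w_B(U_B)\ge\ell(U_B)\ge k^3$, and the increase in $\eta$ pays for the edge.

If $d(x,y)<k^3$, we replace $U_B$. We first find a set $U'\ni y$ with
$$\ell(U')\le\eta\,w_B(U')\quad\text{and}\quad w_B(U')\ge k^5/2.$$
The element $y$ is free after stage $k$, so there are two cases.

- Its cluster was active. Then $y$ has an anchor $(S,k)$ in $B$, and $U'=\{y,y_S\}$ works by (5).
- Its cluster was inactive. Then the cluster contains an element $z$ with $d(y,z)>k^5/2$. The induction hypothesis for the list $y,z$ gives $U'$.

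Now let $U_B=U'\cup\{x\}$. Attaching $x$ and paying for the parent edge cost at most $k^3+k\le(4/k^2)\,w_B(U')$. This completes the induction. ∎

*Proof of Lemma 3.2:* For a fixed set $U$, let $w(U)$ be the total weight of all selected pairs whose sets meet $U$. Write $e^{w(U)}$ as a product over pairs and expand it. A set of rank $r$ occurs in at most $r$ pairs, so Lemma 3.3 and (4) give
$$\mathbb E\,e^{w(U)}\le\prod_{(S,k):\,S\cap U\ne\emptyset}\big(1+e^{-w_{r(S)}}\big)\le2^{|U|}.$$
A set with $\ell(U)=\ell$ has at most $\ell+1$ elements. A walk around its spanning tree has length $2\ell$, so by $(*)$ there are at most $N2^{10\ell+1}$ such sets.

Let $Z$ count the $q$-element subsets of $X$ that lie in a single component of the final graph. By Lemma 3.4,
$$Z\le\sum_{U:\ \ell(U)<\infty}2^{|U|}\exp\big(w(U)-20\ell(U)+100K^5q\big).$$
Therefore
$$\mathbb EZ\le Ne^{100K^5q}\sum_{\ell\ge0}2^{10\ell+1}4^{\ell+1}e^{-20\ell}\le9Ne^{100K^5q}.$$
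Take $q=\lceil\log N\rceil+7$ and $M=2qe^{100K^5}=2^{O((\log\log N)^5)}$. A cluster with at least $M$ elements forces $Z\ge(M/q)^q=2^qe^{100K^5q}$. This has probability at most $9/128$, and the algorithm gives up if it happens. The total failure probability is at most $1/8+9/128<1/2$. ∎

*Proof of Theorem 2.2:* Apply Lemma 3.2, and implement its oracle by a second application of the same lemma. The oracle of the second application is called only on sets of size
$$2^{O((\log\log\log N)^5)}=O(\log N).$$
For these we try all colorings in parallel and obtain (2).

The exponent $2/3$ becomes $23/24$ in the inner application and $191/192$ in the outer one. Every output can be checked, so parallel repetition makes the failure probability of each call exponentially small. The theorem follows with $\delta=1/192$. ∎

## 4 Extensions to related problems

### 4.1 Repeated visits to a machine

We use the parallel Local Lemma of Moser and Tardos [12]. Let finitely many events be determined by independent variables. Suppose numbers $x(F)\in(0,1)$ satisfy
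$$\Pr[F]\le\tfrac12\,x(F)\prod_{F'}(1-x(F')),$$
where $F'$ ranges over the other events that share a variable with $F$. Repeatedly resample a maximal family of occurring events with disjoint variable sets. Then all events are avoided after an expected $O(\log(2+\sum_Fx(F)/(1-x(F))))$ rounds.

*Proof of Theorem 1.2:* Form items as in Section 2, taking $g$ to be the least power of 2 that is at least $\max\{h,32\}$. Within each bundle, merge the operations that use the same machine. Let $c\ge2$ be a power of 2 with $c=\Theta(\log g/\log\log g)$.

Give each job an independent uniform delay in $\{0,\dots,g-1\}$. The position of an item is this delay plus twice the total size of the preceding items. An item of size $s$ receives the first window of length $s$ that starts at or after its position. This is a layout within $[0,7g)$. The window covers a given unit slot with probability at most $s/g$.

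Divide the operations of each machine into *types*. The long operations form one type, with index $b=0$. For each $b\ge0$, the bundled operations with lengths in $(2^{-b},2^{1-b}]$ form a type with index $b$. For a given type, let $g\nu$ be the total size of the items containing its operations. Then $\nu\le2^{b+1}$.

For each nonempty type and each slot, let $F$ be the event that at least
$$\tau=\kappa(\nu+c\,2^{b/2})$$
operations of the type have windows covering the slot. Here $\kappa$ is a large constant. Each job contributes at most one operation, and the mean is at most $\nu$. Hence
$$\Pr[F]\le(e\nu/\tau)^\tau\le e^{-\tau}.$$
We also have $\Pr[F]\le g^{-10}$. If $2^b\le\sqrt c$, this follows from $e\nu/\tau\le c^{-1/2}$ and $\tau\ge\kappa c$. Otherwise it follows from $\tau\ge\kappa c^{5/4}$. Taking the geometric mean of the two bounds gives
$$\Pr[F]\le g^{-5}4^{-b}e^{-\nu}.$$

Set $x(F)=g^{-4}4^{-b}$. A job has at most $g2^b$ operations of index $b$. So the values $x(F)$ of the events depending on one job sum to at most $14/g^2\le1/(2g)$. Each event depends on at most $g\nu$ jobs, so its product in the Local Lemma is at least $e^{-\nu}$. We can therefore avoid all the events in $\mathcal{RNC}$, using [10] to find the maximal families.

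Now, on each machine, each slot is covered by $O(c)$ long operations. It also contains $O(c)$ bundled work, because $\sum2^{-b}\nu\le1$ over the bundled types of that machine.

Finally, we group the sizes, an idea from [7]. For a long operation of size $s$, let $s'$ be the largest power of $c$ with $s'\le s$. Split its window into $s/s'$ windows of length $s'$. On each machine, deal the operations that share a window cyclically among these parts. The result is still a layout.

If a machine had $n_s$ operations in a window of length $s$, each part receives at most $n_ss'+s$ work from them. For a fixed part, $\sum_sn_s=O(c)$, and the sizes with $s'\le s<cs'$ sum to at most $cs'$. So every new window of length $s'$ has load $O(cs')$. Lemma 2.1 gives a schedule of length
$$O\big(gc\,(1+\log g/\log c)\big)=O\big(L(\log h/\log\log h)^2\big).\qquad∎$$

### 4.2 Preemptive schedules

**Corollary 4.1** If operations may be interrupted, an acyclic dag shop can be scheduled in length $O(L)$ by an $\mathcal{RNC}$ algorithm.

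*Proof:* Use the layout from the proof of Theorem 1.1. Let $W$ be a window of length $H\le g$. The items whose windows lie inside $W$ are live in round $H$, and their positions $t_H$ lie in an interval of length $5H$. By Lemma 2.3, they put at most $\beta H$ work on each machine, for a constant $\beta$.

Replace each unit slot by two periods. The first has length $O(\beta)$ and executes the bundles of that slot, using Theorem 1.3. The second has length $\beta$ and is reserved for long operations.

Treat the long operations in increasing order of size. Give each one unused time of its machine in the second periods of its window. The bound $\beta H$ shows that there is always enough. Each size is handled by prefix sums. ∎

### 4.3 Identical copies of machines

Suppose that each operation names a pool of identical machines and may use any one of them. As in [14], we first fix an assignment. Sort the operations of each pool by decreasing length, and deal them cyclically to its machines. Each machine receives at most the average load of the pool plus one operation, which is at most $2C^*_{\max}$. Job lengths are unchanged. Our bounds are relative to $L$, so we obtain the following.

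**Corollary 4.2** Theorem 1.2 holds with pools of identical machines. So does Theorem 1.1, provided that each job has at most one operation in each pool.

## 5 A Deterministic Algorithm for Open Shops

In a greedy open shop schedule, an operation waits only while its job or its machine is busy. This observation, due to Racsmány [3] and adapted in [14], gives length at most $\Pi_{\max}+P_{\max}$. We construct a schedule that has this property for all but a small fraction of the time. To do so we fill many time intervals simultaneously.

We use gaps between operation lengths, as Sevastianov and Woeginger do for a fixed number of machines [13]. Here no single choice of gaps need suit all jobs and machines. We therefore rotate the gaps over time, in the spirit of the shifting technique [8].

*Proof of Theorem 1.3:* Fix an integer $k\ge\max\{10,9/\epsilon\}$, and rescale time so that $\Pi_{\max}+P_{\max}=k$. Let $\omega$ be the number of operations. Operations of length at most $1/\omega$ are run consecutively at the end, which takes time at most 1.

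A remaining operation has *class* 0 if $p_o>1/k$, and class $z\ge1$ if $k^{-z-1}<p_o\le k^{-z}$. There are $O(\log\omega)$ classes.

For $j=1,\dots,2k$, *epoch* $j$ is the interval $[j-1,j)$. The classes $z\ge1$ with $z\equiv j\pmod k$ *rest* during epoch $j$. The other classes form *bands*, which are maximal runs of consecutive classes. We process the epochs in order. Within an epoch, we process the bands from the longest operations to the shortest.

Consider a band with classes $a,\dots,b$.

- If $a=0$, the whole epoch is one *frame*, and operations may run past its end.
- Otherwise $a\ge2$. Divide the epoch into frames of length $k^{1-a}$, and require each operation to finish in the frame where it starts.

A nonempty band has at most $\omega$ frames. Put grid points at spacing $\sigma=k^{-b-2}$. Each frame has at most $k^{k+1}$ of them.

Process the first grid point of every frame, then the second, and so on. At each step form a graph. Its vertices are the pairs $(o,f)$ such that $o$ is an unplaced operation of the band that can legally start at the current grid point of frame $f$. Join two pairs if they have the same operation, or if they have the same frame and their operations share a job or a machine. Find a maximal independent set in $\mathcal{NC}$ [10] and place its operations. The schedule remains valid, and for fixed $k$ there are $O(\log\omega)$ steps in all.

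Suppose that $o$ is unplaced after an epoch in which it did not rest. Call $o'\ne o$ a *neighbor* if it shares a job or a machine with $o$. For a placed neighbor, let $I(o')$ be its processing interval, extended by $p_{o'}/k$ at both ends.

Consider a grid point $t$ of the band of $o$ in that epoch. By maximality, at least one of the following holds.

1. The operation $o$ would overrun a frame in which it must finish. The cells $[t,t+\sigma)$ of such points have total length at most $1/k$.
2. A neighbor placed in an earlier epoch is running at time $t$. There are at most two such neighbors. The cells of such points extend beyond their processing intervals by at most $2\sigma\le1/k$ in total.
3. A neighbor $o'$ of the same band, placed in this epoch, is running at time $t$. Since $\sigma\le p_{o'}/k$, the cell lies in $I(o')$.
4. A neighbor $o'$ of an earlier band of this epoch intersects $[t,t+p_o)$. A resting class separates the two bands, so $\sigma\le p_o\le p_{o'}/k$. Again the cell lies in $I(o')$.

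Hence the intervals $I(o')$ cover at least $1-2/k$ of the epoch.

The neighbors of $o$ have total length at most $k-2p_o$, and $o$ rests in at most two of the $2k$ epochs. If $o$ is unplaced after $j\le2k$ epochs, then
$$(j-2)(1-2/k)\le(1+2/k)(k-2p_o).$$
For $k\ge10$, this gives $j\le k-2p_o+7<2k$. So $o$ is placed, starts before time $k-2p_o+8$, and finishes before time $k+8$. With the shortest operations appended, the length is at most $k+9\le(1+\epsilon)k$. ∎

## 6 Conclusions and Open Problems

For flow shops, restricting a randomized algorithm to polylogarithmic parallel time costs only a constant factor against the optimal deterministic sequential ratio, assuming $\mathcal P\ne\mathcal{NP}$. For general job shops, the sequential ratios of [7, 14] are attainable in parallel. The sequential vector-sum step that was the obstacle in [14] is not needed.

Theorem 1.1 also sharpens a structural observation of [14]. Take an open shop with at most one operation per job and machine, and impose partial orders of height $h$ on its jobs. The optimal length grows by a factor of $O(1+\log h)$, however many machines there are.

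The main question that we leave unresolved concerns repeated visits.

- Does Theorem 1.1 hold for all job shops? Does every job shop have a preemptive schedule of length $O(L)$? Our proof needs the operations in a group to belong to distinct blocks, and we have not been able to remove this requirement.

Two further questions are specific to parallel computation.

- Can Theorem 2.2, and with it Theorem 1.1, be made deterministic?
- Can an exactly greedy open shop schedule be found in $\mathcal{NC}$? Our schedules are only approximately greedy, and the running time grows rapidly as $\epsilon$ decreases.
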